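\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Query regret under a lying oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner must identify each of $n$ symbols from an $m$-ary alphabet by querying an oracle that may lie $k$ times per symbol. Samanta, Karamchandani and Nair obtained regret $O(mk\log n)$ for a smooth loss that stands in for the number of queries. We show that no logarithmic guarantee holds for the number of queries itself. For all $m\ge3$ and $k$, every learner asks $\Omega((\sqrt m+k)\sqrt n)$ more queries than the best fixed search on some i.i.d.\ source. This is tight up to an absolute constant, even for adversarial sequences, both when $k\ge(m\log m)^2$ and when $k\le(\log m)^{1/35}$. At both ends, the costs of the alphabet and of the lies therefore add rather than multiply.
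\end{abstract}

\section{Introduction}

In the R\'enyi--Ulam game, a questioner identifies one of $m$ symbols through Yes/No queries, up to $k$ of which are answered falsely \cite{berlekamp,spencer,pelc}. If the symbol $y$ has a known distribution $p$, the optimal expected number of queries is roughly the mean of $\log\frac1{p(y)}+k\log\log\frac1{p(y)}$, as shown by Dagan, Filmus, Kane and Moran \cite{dagan}.

Samanta, Karamchandani and Nair \cite{source} study the repeated game, in which $p$ has to be learnt. They charge a forecast $p_t$ the loss
\[
\log\frac1{p_t(y_t)}+k\log\log\Big(\frac1{p_t(y_t)}+c\Big)
\]
and prove logarithmic regret for the add-$\beta$ and EWOO forecasters. Their bound for arbitrary sequences is $O(mk\log n)$, and they leave lower bounds open.

This loss differs from the number of queries by an error that recurs in every round. The bounds of \cite{source} therefore do not control the \emph{query regret}, the number of queries asked beyond those of the best fixed search. We ask how far they can be strengthened in this direction.

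The closest earlier work concerns $k=0$, where a search is a prefix code. Deterministic adaptive coders can lose $n-o(n)$ bits against the static Huffman code \cite{gagie}, while randomized ones achieve regret of order $\sqrt n$ times a polynomial in $m$ \cite{kalai,rahmanian}. We know of no published bounds on the query regret for $k\ge1$. The obstacle is that no analogue of Huffman's description of the optimal search is known, and an approximation with constant error per round is useless at the scale $\sqrt n$. We work instead by modifying an unknown optimal search.

We first prove a lower bound of order $(\sqrt m+k)\sqrt n$ for i.i.d.\ sources. We then prove upper bounds for arbitrary sequences. The main tool for large $k$ says that a search can absorb all its slower symbols by spreading them over $h$ faster ones, with a delay of $O(k/h)$ plus lower-order terms. For small $k$ we use an almost exact Kraft inequality with lies.

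\section{Problem Formulation}

\subsection{General Model}
A \emph{strategy} assigns a query ``is $y\in S$?'', with $S\subseteq[m]$, to every finite string of answers. Each symbol starts with $K=k+1$ \emph{lives} and loses one at each answer that is false for it. It is \emph{alive} while it has a positive number of lives. The outcome is identified once only one symbol is alive.

In round $t\in[n]$, the learner picks a strategy, possibly at random, knowing $y_1,\dots,y_{t-1}$, and uses it to identify $y_t$. Throughout, $\log$ is to base $2$ and $C$ denotes absolute constants.

\subsection{Loss Function}
An integer vector $d=(d_1,\dots,d_m)$ is \emph{feasible} if some strategy has the following property: whenever $j$ is alive after $d_j$ answers, no other symbol is. The learner picks a feasible $d^t$ and pays $d^t_{y_t}$. For a minimal feasible vector, this is the number of queries that the oracle can force on outcome $y_t$.

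The feasible set is closed under permuting and increasing coordinates. It has finitely many minimal elements by Dickson's lemma. For $v\in\mathbb R_+^m$ let
\[
L(v)=\min\{\ip vd: d\text{ feasible}\},
\]
and call a minimizer \emph{optimal} for $v$. The function $L$ is concave.

\subsection{Stochastic regret}
With $y_t$ drawn i.i.d.\ from $p$, the minimax query regret is
\[
Q_n^S=\inf_{\text{learner}}\ \sup_p\ \Big(\E\sum_{t=1}^n d^t_{y_t}-nL(p)\Big).
\]

\subsection{Worst-case regret}
Let $N$ be the vector of symbol counts of $y_1,\dots,y_n$, and put
\[
Q_n^A=\inf_{\text{learner}}\ \sup_{y_1,\dots,y_n}\Big(\E\sum_{t=1}^n d^t_{y_t}-L(N)\Big).
\]
Concavity gives $Q_n^S\le Q_n^A$.

\section{Stochastic Setting}

\begin{theorem}\label{thm:lower}
For all $m\ge3$, $k\ge0$ and $n\ge m\log m$,
\[
Q_n^S\ \ge\ \frac{(\sqrt m+k)\sqrt n}{1500}.
\]
If the learner and the benchmark may use only comparison queries, the regret is at least $(k+1)\sqrt n/100$.
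\end{theorem}

The proof is in Section~\ref{sec:lower}. As usual for minimax bounds, the hard source depends on $n$. The theorem applies to every learner, including any rule that turns the forecasts of \cite{source} into searches.

\section{Adversarial Setting}

Regret arises when an optimal search gives very different costs to symbols of nearly equal probability. The next theorem limits this when $k$ is large.

\begin{theorem}\label{thm:hash}
Let $d_1\le\dots\le d_m$ be feasible, $2\le i\le m$ and $1\le h\le i$. For some integer $W\le48\sqrt{d_i\ln m}+144\ln m+8$, the following vector is feasible:
\[
d'_j=\begin{cases}d_j+W,& j\le i-h,\\
d_{\min(j,i)}+W+\lceil12K/h\rceil,& j>i-h.\end{cases}
\]
\end{theorem}

Together with two other modifications of an optimal search, this gives the upper bounds.

\begin{theorem}\label{thm:upper}
For all $m\ge3$, $k\ge0$ and $n\ge m^3$:
\begin{enumerate}
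\item[(a)] $Q_n^A\le C\big(k+(k+\log m)^{3/4}\sqrt{m\log m}\big)\sqrt n$;
\item[(b)] $Q_n^A\le C(k+1)\sqrt{mn}$;
\item[(c)] $Q_n^A\le C\sqrt{mn}$ if $k^{35}\le\log m$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $k\ge(m\log m)^2$ or $k\le(\log m)^{1/35}$, then
\[
Q_n^S\asymp Q_n^A\asymp(\sqrt m+k)\sqrt n\qquad(n\ge m^3),
\]
with absolute constants. In the first range the order of the regret does not depend on $m$, and in the second it does not depend on $k$. The exponent $35$ is not optimized.
\end{remark}

\section{Examples}

The following cases can be read off from Lemma~\ref{lem:basic}(iii) below.

For $m=2$, the alphabet used in the experiments of \cite{source}, the only minimal feasible vector is $(2k+1,2k+1)$. The query regret is zero.

For $m=3$, the minimal vectors are the permutations of $(2k+1,3k+2,3k+2)$. Both regrets are exactly $k+1$ times those of guessing a ternary sequence under $0$--$1$ loss.

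For $m\ge3$, a deterministic learner can be made to pay at least $3k+2$ in every round using only two symbols. The best fixed search pays at most $(5k+3)/2$ per round on that sequence. The regret is thus at least $(k+1)n/2$. This covers both forecasters of \cite{source} followed by any deterministic search.

\section{Concluding Remarks}

The logarithmic regret of \cite{source} is a property of the smooth loss and does not carry over to the number of queries. We conjecture that $(\sqrt m+k)\sqrt n$ is the right order for all $m\ge3$ and $k$, but our bounds do not match between the two stated ranges. Our upper bounds use arbitrary Yes/No queries and do not give an efficient learner. The dependence on $m$ for comparison queries also remains open.

\section{Proofs}

\subsection{Basic facts}

Write $V(r,e)=2^{-r}\binom r{\le e}$, and let $e_j+1$ denote the current number of lives of an alive symbol $j$. The first lemma collects versions of Berlekamp's bounds \cite{berlekamp} and of the Gilbert--Varshamov bound.

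\begin{lemma}\label{lem:basic}
(i) After any $x$ answers to a strategy for $d$, we have $\sum_jV(d_j-x,e_j)\le1$, summed over alive $j$ with $d_j\ge x$.

(ii) If the alive symbols satisfy $\sum_j\binom u{\le2e_j}\le2^u$, then $u$ further queries leave at most one alive. In particular, a \emph{uniform search} of $6k+3\lceil\log\ell\rceil$ queries suffices for $\ell$ symbols.

(iii) Two symbols with $\lambda,\lambda'\ge1$ lives can both be kept alive for $\lambda+\lambda'-2$ queries. Every feasible $d$ has all $d_j\ge2k+1$. If $m\ge3$, at most one $d_j$ is below $3k+2$, and comparisons achieve $d_1=2k+1$, $d_m=3k+2$, and also $d_2=3k+2$ when $m=3$.
\end{lemma}

\begin{proof}
(i) Continue with fair coin tosses as answers. The events ``$j$ is alive after $d_j$ answers'' are disjoint and have the stated probabilities.

(ii) In order of decreasing $e_j$, give each symbol a word in $\{0,1\}^u$ at distance more than $2e_{j'}$ from the word of each earlier symbol $j'$. Query the bits. For the second claim use $\binom u{\le2k}\le4^k(3/2)^u$ and $(4/3)^3>2$.

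(iii) Answer truthfully for both symbols when possible, and otherwise against the one with more lives. Given three symbols, answer with their majority until one dies, and then use this rule. Two of them survive $3k+1$ queries. For the construction, query $\{1\}$ until it or all other symbols are dead. If it dies after $y$ answers Yes, query $\{m\}$ another $2(K-y)-1$ times, for a total of at most $3K-1$. Finish by binary search with repeated queries.
\end{proof}

We say that a symbol \emph{copies} another if we put it on the same side of every query.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $u_M$ be uniform on $[M]\subseteq[m]$ and $g(M)=L(u_M)$. For even $M$, fix $d$ optimal for $u_M$. Let $D_M$ be the lower median of $d_1,\dots,d_M$ and put $\Delta_M=\sum_{j\le M}|d_j-D_M|$.

\subsubsection{Some optimal search is uneven}
We claim that
\begin{equation}\label{eq:spread}
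\max_{M\text{ even}}\ \Delta_M/\sqrt M\ \ge\ (\sqrt m+k)/22 .
\end{equation}
Lemma~\ref{lem:basic}(iii) gives $\Delta_2=K$. So it suffices to show that the maximum is at least $\sqrt m/20$. If $m<100K$, take $M=2$. Otherwise, suppose for contradiction that $\Delta_M\le M/10$ for all even $M\in[m/4,m]$. Then $|g(M)-D_M|\le0.1$ for these $M$.

In an optimal search for any $u_M$ with $M<m$, let symbol $M+1$ copy a symbol of $[M]$ of cost at most $g(M)$, and separate the two with $2k+1$ extra queries. This gives
\[
g(M+1)\le g(M)+(4k+2)/(M+1).
\]
In our range, therefore, $g(M+2)\le g(M)+0.32$. As the medians are integers, $D_{M+2}\le D_M$. Hence $D_{M_1}\le D_{M_0}$, where $M_0$ and $M_1$ are the least and greatest even numbers in the range.

At least $0.9M_1$ symbols have cost exactly $D_{M_1}$ in the search for $u_{M_1}$. One answer to its first query is true for at least $0.45M_1\ge M_0+1$ of them. The continuation after that answer searches $M_0+1$ symbols in $D_{M_1}-1$ queries. Let all other symbols copy one of these, and finish with a uniform search. This shows $g(M_0)\le D_{M_1}-1$, so $D_{M_0}<D_{M_1}$. The contradiction proves \eqref{eq:spread}.

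\subsubsection{An uneven search forces regret}
Fix an even $M$. Pair the cheaper half of $[M]$ with the dearer half, and relabel so that the pairs are $(2l-1,2l)$. Then $\sum_l|d_{2l-1}-d_{2l}|=\Delta_M$.

For $\theta\in[-1,1]^{M/2}$, let $p_\theta$ give pair $l$ the masses $(1\pm\theta_l)/M$. The function $\Psi(\theta)=L(u_M)-L(p_\theta)$ is convex, and $\Psi(0)=0$. Swapping costs within pairs shows
\begin{equation}\label{eq:psi}
\Psi(\theta)\ge\frac1M\sum_l|\theta_l|\,|d_{2l-1}-d_{2l}|.
\end{equation}

Put $a=\lceil12n/M\rceil$, and let each $\theta_l$ be the average of its own $3a$ independent fair signs. By H\"older's inequality and the fourth moment, $\E|\theta_l|\ge1/(3\sqrt a)$. An outcome from $p_\theta$ can be drawn by choosing a pair uniformly, choosing one of its signs uniformly, and reading that sign.

Let $\mathcal E$ be the event that no pair is chosen more than $a$ times. It is independent of the signs. Since $a$ is at least six times the mean count, the Chernoff bound gives $\Pr(\mathcal E)\ge1-m2^{-a}\ge\frac12$.

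The regret is the expected sum of the nonnegative terms $\ip{p_\theta}{d^t}-L(p_\theta)$. On $\mathcal E$, condition on the learner's randomness, on all the choices, and on exactly $a$ signs of each pair, including those read. This determines $d^t$. The conditional mean $\hat\theta_l$ is a sum of $a$ fair signs divided by $3a$, and $\ip{p_{\hat\theta}}{d^t}\ge L(p_{\hat\theta})$. Each round thus contributes at least $\frac12(\E\Psi(\theta)-\E\Psi(\hat\theta))$.

Now group the signs of each pair into triples. The mean of $\theta$ given the majorities of the triples has the law of $\frac32\hat\theta$. By convexity,
\[
\E\Psi(\theta)\ge\E\Psi(\tfrac32\hat\theta)\ge\tfrac32\E\Psi(\hat\theta).
\]
Using \eqref{eq:psi} and $a\le13n/M$, we obtain
\[
Q_n^S\ge\frac n6\,\E\Psi(\theta)\ge\frac{n\Delta_M}{18M\sqrt a}\ge\frac{\Delta_M}{\sqrt M}\cdot\frac{\sqrt n}{65}.
\]
With \eqref{eq:spread}, this proves the first bound. For the second, take $M=2$ on the symbols $1$ and $m$, where comparisons attain $L$ by Lemma~\ref{lem:basic}(iii). \qed

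\subsection{Proof of Theorem~\ref{thm:hash}}

We solve a game with about $s$ times as many lives and then scale it down. The scaling follows the idea of control with a guide \cite{guide}, using exponential weights.

\begin{lemma}\label{lem:scale}
Let $d'$ have integer entries at most $T$, where $T\ge\ln m$, and let $s$ be a positive integer. If $sd'$ is feasible in a game with at least $s(K+2\sqrt{T\ln m})$ lives, then $d'$ is feasible with $K$ lives.
\end{lemma}

\begin{proof}
Simulate $s$ queries of the large game for each real query. Let $x_j$ count the real answers that are false for $j$, and $sz_j$ the simulated ones. Put $w_j=e^{\eta(z_j-x_j)}$ with $\eta=\sqrt{(\ln m)/T}$.

Ask the real query $S$ that maximizes $\min(w(S),w(S^c))$, and call the maximum $v$. Answer each of the next $s$ simulated queries against its lighter side under the same $w$. The increments satisfy $\ip w{\Delta z}\le v\le\ip w{\Delta x}$.

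Since $e^y\le1+y+y^2$ for $|y|\le1$, the total weight grows by a factor of at most $1+\eta^2$. So $z_j-x_j\le(\ln m)/\eta+\eta T=2\sqrt{T\ln m}$ up to time $T$. A symbol that is dead in the simulation is therefore dead in the real game.
\end{proof}

Put $\rho=\lceil8\sqrt{d_i\ln m}+24\ln m\rceil$ and $W=6\rho+2$. As $d_i\ge K$, the entries of $d'$ are at most $T=15d_i+6\rho$, and $2\sqrt{T\ln m}\le\rho$. It suffices to show that $sd'$ is feasible with $s(K+\rho)$ lives. Take $s\ge6\lceil\log m\rceil+2$ divisible by $h^{m-i+1}$, and put $\delta=2Ks/h$.

\subsubsection{Subgames}
We interleave several subgames. Subgame $g$ is played on a set of \emph{slots}, and symbol $j$ copies the slot $\varphi_g(j)$. It has deadlines $d^g_j$, nondecreasing in $j$, such that its search gives slot $\varphi_g(j)$ a cost of at most $d_j^g$.
\begin{itemize}
\item There are $s$ \emph{main} subgames. Each runs the given strategy on the slots $[i]$ with $K$ lives, and $d^g_j=d_{\min(j,i)}$. The map $\varphi_g$ fixes $[i]$ and sends the other symbols into $\{i-h+1,\dots,i\}$. Each such map is used equally often.
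\item One subgame is a uniform search on $[m]$ with $s\rho$ lives and $d^g_j=6s\rho+3\lceil\log m\rceil$.
\item One \emph{late} subgame is a uniform search on $[m]$ with $\delta$ lives and $d^g_j=6\delta+3\lceil\log m\rceil$.
\end{itemize}
Put $\delta_a=0$ for $a\le i-h$ and $\delta_a=\delta$ otherwise. Symbols $a<j$ share a slot only in main subgames, and in at most $\delta_a/(2K)$ of them.

Once a subgame has a single alive slot, it keeps querying that slot. Let $t_g$ be its number of queries so far, and let its lives $\lambda$ become negative. If slot $x$, of cost $c_x$, is alive or was alive just before the subgame's last query, then
\begin{equation}\label{eq:pair}
t_g+\lambda_x+\max_{x'\ne x}\lambda_{x'}\le c_x+1 .
\end{equation}
While $x$ and another slot are alive, this is Lemma~\ref{lem:basic}(iii). At the step that ends this situation, and at each later step begun with $x$ alive, one of the last two terms on the left drops by one. So \eqref{eq:pair} persists. Write $\lambda^g_j$ for the lives of slot $\varphi_g(j)$.

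\subsubsection{The strategy}
Let $\Lambda_j$ be the lives of $j$ in the large game. We are in \emph{phase} $a$ when $a$ is the least symbol with $\Lambda_a>0$. The late subgame is opened when the phase first exceeds $i-h$. The others are open from the start.

In phase $a$, if some open, unretired subgame has $\lambda_a^g>0$ and $t_g\le d_a^g$, ask its next query. Otherwise hold a \emph{duel}: query $\{a\}$ until $\Lambda_a=0$, possibly forever. After the duel, \emph{retire} the set $U$ of open, unretired subgames with $\lambda_a^g>0$.

Throughout phase $a$ we have $t_g\le d_a^g+1$ and
\[
\Lambda_j=\sum_{g\text{ open}}\lambda_j^g-\delta_a-\#\{\text{duel answers false for }j\}.
\]

\subsubsection{Each duel pays for itself}
Suppose that the duel of $a$ ends after $y$ answers Yes and $z$ answers No. We claim that for every $j>a$,
\begin{equation}\label{eq:duel}
\sum_{g\in U}\lambda_j^g-y\le-(y+z).
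\end{equation}
The left side is the joint contribution of $U$ and the duel to $\Lambda_j$. By induction, each earlier duel and its retired set contribute at most $0$ to $\Lambda_a$. So do the unretired subgames outside $U$. Hence $z\le\sum_{g\in U}\lambda_a^g-\delta_a$.

Every $g\in U$ has $t_g=d_a^g+1$. By \eqref{eq:pair}, $\lambda_j^g\le-\lambda_a^g$ unless $a$ and $j$ share a slot, in which case $\lambda_j^g\le-\lambda_a^g+2K$. Summing gives $\sum_{g\in U}\lambda_j^g\le-z$, which is \eqref{eq:duel}.

\subsubsection{The deadlines are met}
In phase $a$, let $j>a$ and let $g$ be open with $\varphi_g(a)\ne\varphi_g(j)$. Then
\begin{equation}\label{eq:each}
t_g+\lambda_a^g+\lambda_j^g\le d_a^g+1 .
\end{equation}
If $\lambda_a^g>0$, this follows from \eqref{eq:pair}. If not, the last query of $g$ was asked in a phase $a'\le a$, when $x=\varphi_g(a')$ was alive. So \eqref{eq:pair} holds for $x$, with $c_x\le d_a^g$. If $x=\varphi_g(j)$, it gives \eqref{eq:each} directly. Otherwise it does so because $\lambda_a^g\le0\le\lambda_x$.

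If $a$ and $j$ share a slot, \eqref{eq:each} holds with $2K$ added on the right. These additions total at most $\delta_a$.

Let $t$ be the total number of queries so far. Apply \eqref{eq:each} to the unretired subgames, and \eqref{eq:duel} to the retired sets and their duels. A duel in progress leaves $t+\Lambda_a+\Lambda_j$ unchanged. We obtain
\[
t+\Lambda_a+\Lambda_j\le\sum_{g\text{ open}}(d_a^g+1)+\delta_a-2\delta_a\le sd'_a .
\]
So whenever two symbols are alive, $t<sd'_a$ for the least alive symbol $a$. Since $d'$ is nondecreasing, $sd'$ is feasible. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $B=6k+3\lceil\log m\rceil$. Let $d$ be optimal for a distribution $p$. By symmetry we may assume $d_1\le\dots\le d_m$ and $p_1\ge\dots\ge p_m$. For integers $x\ge0$, called \emph{levels}, put
\[
i_x=\#\{j:d_j\le x\},\quad F_x=\sum_{j:d_j>x}p_j,\quad G_x=\sum_{y\ge x}F_y .
\]
Thus $G_x=\sum_jp_j(d_j-x)_+$.

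Switching to a uniform search after $x$ queries replaces every $d_j>x$ by $x+B$. Optimality therefore gives $G_x\le BF_x$. Since $F_x=G_x-G_{x+1}$, it follows that
\begin{equation}\label{eq:decay}
G_x\le Be^{-x/B}.
\end{equation}
For $0<\gamma<1$ and $G_y>0$ we also get
\[
F_y^\gamma\le(B/G_y)^{1-\gamma}F_y\le B^{1-\gamma}(G_y^\gamma-G_{y+1}^\gamma)/\gamma .
\]
Summing over $y$ yields
\begin{equation}\label{eq:roots}
\sum_{y\ge x}\sqrt{F_y}\le2\sqrt{BG_x}\le2B,\qquad\sum_{y\ge0}F_y^{1/4}\le4B .
\end{equation}

We use two propositions, proved at the end of this section.

\begin{proposition}\label{prop:reduce}
Let $\Gamma$ be the supremum of $\sum_x\sqrt{i_xF_x}$ over all $p$ and all $d$ optimal for $p$. If $n\ge m^3$, then $Q_n^A\le C(\Gamma+B)\sqrt n$.
\end{proposition}

For the second, choose disjoint sets of \emph{hosts} and \emph{guests}. Assign each guest to a host, with at most $2^b$ guests per host for an integer $b\ge0$. Let $d[\alpha,\beta]$ be the vector that adds $\alpha$ to each host's cost and gives each guest its host's old cost plus $\beta$.

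\begin{proposition}\label{prop:guests}
Let $d$ be feasible.

(i) The vector $d[2k+1,\,8k+1+3b]$ is feasible.

(ii) There is an absolute $\kappa_0$ with the following property. If $\kappa\ge\max(k,\kappa_0)$ is an integer and every host has cost above $\kappa^{17}$, then for every distribution $p$,
\[
L(p)\le\ip p{d[2,\,2+2b]}+13/\kappa .
\]
\end{proposition}

It remains to bound $\sum_x\sqrt{i_xF_x}$.

\subsubsection{Part (a)}
By \eqref{eq:decay} and \eqref{eq:roots}, levels with $i_x\le1$ or $x\ge B\ln m$ contribute at most $4B$. Every other level lies in $[d_i,d_{2i})$ for a power of two $i\in[2,m]$ with $d_i<B\ln m$. Here $d_{2i}=\infty$ if $2i>m$. The contribution $\Gamma_i$ of this interval satisfies
\[
\Gamma_i\le\sqrt{2i}\,\min\big(d_{2i}-d_i,\ 2\sqrt{BG_{d_i}}\big).
\]
Put $\pi_i=\sum_{j>i/2}p_j$. Theorem~\ref{thm:hash} with $h=i/2$ and the optimality of $d$ give
\[
G_{d_i}\le\overline W+24K\pi_i/i,\qquad\overline W=C\sqrt B\log m .
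\]
There are three cases.
\begin{itemize}
\item If $24K\pi_i/i\le\overline W$, then $\Gamma_i\le4(iB\overline W)^{1/2}$. These terms sum to at most $C(mB\overline W)^{1/2}$.
\item If $d_{2i}-d_i\le96K/i$, then $\Gamma_i\le CK/\sqrt i$. These terms sum to at most $CK$.
\item Otherwise $G_{d_i}\le48K\pi_i/i$, so $\Gamma_i\le CB\sqrt{\pi_i}$. Also $\pi_{4i}\cdot96K/i\le G_{d_i}$, so $\pi_{4i}\le\pi_i/2$. Along the indices in this case, $\pi_i$ halves at least every second step. These terms sum to at most $CB$.
\end{itemize}
Hence $\Gamma\le C(B+B^{3/4}\sqrt{m\log m})$, which proves (a).

\subsubsection{Part (b)}
For $m=3$, \eqref{eq:roots} suffices, so let $m\ge4$. Put
\[
D=\min_{i\ge\sqrt m}\big(d_i+3\lceil\log(m/i)\rceil\big),
\]
and let $i$ attain the minimum. Levels with $i_x<\sqrt m$ contribute at most $2Bm^{1/4}$. At all other levels, the definition of $D$ gives $i_x\le2m\,2^{-(D-x)/3}$. Therefore
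\begin{equation}\label{eq:split}
\sum_x\sqrt{i_xF_x}\le2Bm^{1/4}+C\sqrt m+\sqrt m\sum_{x\ge D}\sqrt{F_x}.
\end{equation}

For $1\le s\le S=\lfloor\frac12\log m\rfloor$, take as hosts the last $\lceil i2^{-s}\rceil$ symbols of $[i]$. Each has index above $i/2$, and hence mass at most $2/i$. Their total mass is at most $2^{2-s}$. Any set of guests can be assigned to them with $b=s+\lceil\log(m/i)\rceil$.

Take as guests the symbols of cost above $x_s=D+8k+1+3s$. Proposition~\ref{prop:guests}(i) lowers their costs to at most $x_s$, so optimality gives $G_{x_s}\le8K2^{-s}$. Use $F_x\le G_x$ below $x_S$ and \eqref{eq:roots} from $x_S$ on. For $1\le s\le S$ this gives
\begin{equation}\label{eq:far}
\sum_{x\ge x_s}\sqrt{F_x}\le C\sqrt{K2^{-s}}+CBm^{-1/4}.
\end{equation}
Take $s=1$, and bound $F_x$ by $1$ on the $8k+4$ levels in $[D,x_1)$. Then \eqref{eq:split} is at most $CK\sqrt m$, which proves (b).

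\subsubsection{Part (c)}
By (b) we may assume $k\ge\max(3,\kappa_0)$. Put $\kappa=k^2$, and note that $S\ge4k$. By Lemma~\ref{lem:basic}(i), each host $j$ above has $d_j\ge\log j>\frac12\log m-1\ge\kappa^{17}$.

Apply Proposition~\ref{prop:guests}(ii), taking as guests the symbols of cost above $D+2+3s$. It gives
\[
G_{D+2+3s}\le2^{3-s}+13k^{-2}\qquad(1\le s\le S).
\]
So the $11k+1$ levels in $[D,x_k)$ contribute $O(1)$ to $\sum\sqrt{F_x}$. By \eqref{eq:far} with $s=k$, and since $B\le C\log m$, so do the later levels. Now \eqref{eq:split} is at most $C\sqrt m$. \qed

\subsection*{Proof of Proposition~\ref{prop:reduce}}

The learner needs only minimal vectors, so the game is finite. The minimax theorem gives, as in \cite{duality},
\[
Q_n^A=\max\ \E\Big[\sum_tL(P_t)-L(N)\Big].
\]
The maximum is over laws of $y_1,\dots,y_n$, and $P_t$ is the conditional law of $y_t$ given the past.

Let $d$ be optimal for $p=N/n$. If $N_j\ge1$ and $d_j\ge B$, then $G_{d_j-B}\ge B/n$, so $d_j\le B(1+\ln n)$ by \eqref{eq:decay}. Finishing with a uniform search, we may assume that all $d_j\le B(2+\ln n)$.

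Let $\tau_i(P)$ be the sum of the $m-i$ smallest entries of $P$. Permuting $d$ shows $L(P_t)\le\sum_x\tau_{i_x}(P_t)$. Hence
\begin{equation}\label{eq:levels}
\sum_tL(P_t)-L(N)\le\sum_x\Big(\sum_t\tau_{i_x}(P_t)-nF_x\Big).
\end{equation}
Only levels with $0<i_x<m$ contribute.

We bound each level using capped exponential weights \cite{capped}. For $0<i<m$ and an integer $s\ge1$, put $\eta=\min(1,\sqrt{i2^s/n})$ and
\[
\mathcal K=\Big\{\phi\in[0,1]^m:\sum_j\phi(j)\ge m-i\Big\}.
\]
Start at $\phi_1=\mathbf1$. After round $t$, multiply coordinate $y_t$ by $e^{-\eta}$ and project onto $\mathcal K$ in the divergence
\[
\mathrm{KL}(u,\phi)=\sum_j\Big(u(j)\ln\frac{u(j)}{\phi(j)}-u(j)+\phi(j)\Big).
\]
Let $u$ be the indicator of any $m-i$ symbols. Then $\mathrm{KL}(u,\phi_1)=i$. The multiplication changes the divergence by $\eta u(y_t)-(1-e^{-\eta})\phi_t(y_t)$, and the projection does not increase it. So
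\[
(1-e^{-\eta})\sum_t\phi_t(y_t)\le\eta\ip Nu+i .
\]
Since $\phi_t$ depends only on the past and $e^{-\eta v}\le1-(1-e^{-\eta})v$ on $[0,1]$, the variable
\[
M_{i,s}=\exp\sum_t\big((1-e^{-\eta})\ip{P_t}{\phi_t}-\eta\phi_t(y_t)\big)
\]
has mean at most $1$. Put $\Xi=\sum_{i,s}2^{-i-s}M_{i,s}$. Then $\E\Xi\le1$, and $\ln M_{i,s}\le i+s+\Xi$ for all $i$ and $s$ at once.

Take $i=i_x$, and let $u$ indicate $\{j:d_j>x\}$. Using $\tau_i(P_t)\le\ip{P_t}{\phi_t}$ and $\eta/(1-e^{-\eta})\le1+\eta$, we get
\[
\sum_t\tau_i(P_t)-nF_x\le3\eta nF_x+4(2i+s+\Xi)/\eta .
\]
Choose $s$ with $2^{-s}<\max(F_x,1/n)\le2^{1-s}$. The right side is then at most
\[
C\sqrt{ni_xF_x}+C(1+\Xi)\big(\sqrt n\,F_x^{1/4}+m+\log n\big).
\]
Sum over the at most $B(2+\ln n)$ levels in \eqref{eq:levels}, use \eqref{eq:roots}, and take expectations. Since $(m+\log n)\log n\le C\sqrt n$ for $n\ge m^3$, the claim follows. \qed

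\subsection*{Proof of Proposition~\ref{prop:guests}}

For (i), let the guests copy their hosts. Once only one host and its guests are alive, query the host $2k+1$ times. Then run a uniform search on its guests.

For (ii), put $\epsilon=1/\kappa$ and $w=\kappa^8$. All estimates below hold once $\kappa_0$ is large enough. We need a near converse to Lemma~\ref{lem:basic}(i). For fixed $k$ and equal budgets, such a converse is due to Spencer \cite{spencer}. We use two batches of queries, a format studied in \cite{ellis}.

\begin{lemma}\label{lem:kraft}
Suppose that the alive symbols have integer budgets $r_j\ge w$ with $\sum_jV(r_j,e_j)\le1-\epsilon$. Then some strategy leaves each $j$ either dead or the only one alive after $r_j$ further queries.
\end{lemma}

\begin{proof}
Let class $r$ consist of the symbols with budget $r$, and let $\omega_r$ be its share of the sum. We first separate the classes.

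Cut a binary word into consecutive blocks, the $l$th of length $b_l=(48\kappa^2l^2)^2$. A block \emph{spells} $1$ if it has more than $b_l/2+k$ ones, and $0$ if it has fewer than $b_l/2-k$. Blocks that spell different digits are at distance more than $2k$. A uniform block spells nothing with probability at most $(2k+1)/\sqrt{b_l}$, and these probabilities sum to at most $\epsilon/8$.

Put $s_r=\lceil2\log r\rceil$, and give class $r$ a set of $\lceil\omega_r2^{s_r}/(1-\epsilon/2)\rceil$ binary labels of length $s_r$. The Kraft sum is at most $\frac{1-\epsilon}{1-\epsilon/2}+\sum_{r\ge w}r^{-2}\le1$. So all the labels can be chosen prefix-free.

For a nonempty class $r$, put $u=\lfloor r^{1/4}\rfloor\ge\kappa^2$ and $t=r-u$. The first $s_r$ blocks have total length at most $48^2\kappa^4s_r^5\le r/2$. Let $A_r\subseteq\{0,1\}^t$ consist of the words whose first $s_r$ blocks spell a label of class $r$. Then
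\[
2^{-t}|A_r|\ge\omega_r\frac{1-\epsilon/8}{1-\epsilon/2}\ge\frac{\omega_r}{1-\epsilon/4}.
\]

Give each symbol of the class an independent uniform word from $A_r$. Fix $z\in\{0,1\}^t$. Put $Y_j=(u+1)^{2(e_j-l)}$ if the word of $j$ is at distance $l\le e_j$ from $z$, and $Y_j=0$ otherwise. Then
\[
\E Y_j\le\frac1{|A_r|}\sum_{l\le e_j}\binom tl(u+1)^{2(e_j-l)} .
\]
Each term is at most $8\kappa^{-3}$ times the next, so the sum is at most $(1+\epsilon/8)2^rV(r,e_j)$. Hence $\E\sum_jY_j\le(1-\epsilon/8)2^u$.

Also $Y_j\le(u+1)^{2k}\le2^{u/2}$. The Chernoff bound gives
\[
\Pr\Big(\sum_jY_j>2^u\Big)\le\exp(-\epsilon^22^{u/2}/400)<2^{-t}.
\]
We may therefore fix words with $\sum_jY_j\le2^u$ for every $z$.

Query successive bits of the words until the word of some alive symbol is exhausted. Since the labels are prefix-free, all alive symbols then belong to its class. As $\binom u{\le2e}\le(u+1)^{2e}$, Lemma~\ref{lem:basic}(ii) finishes in $u$ more queries.
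\end{proof}

Start from $d'=d[2,2+2b]$. Among the $\kappa^9$ windows $(x,x+w]$ with $x=0,w,\dots,\kappa^{17}-w$, choose one for which the symbols with $d'_j$ in the window have mass at most $\kappa^{-9}$. Raise their costs to $x+w$. This adds at most $\epsilon$ to $\ip p{d'}$. Every symbol is now \emph{short}, with $d'_j\le x$, or \emph{long}, with $d'_j\ge x+w$. Hosts and guests are long.

Follow the old strategy for $x$ queries, with the guests copying their hosts. This meets the deadlines of the short symbols. For $r\ge4k$ and $e\le k$ we have $V(r+1,e)\le\frac23V(r,e)$, and so
\[
V(r+2,e)+2^bV(r+2+2b,e)\le V(r,e).
\]
By Lemma~\ref{lem:basic}(i), after any $x$ answers the alive long symbols satisfy $\sum_jV(d'_j-x,e_j)\le1$.

Finally, add $1$ to each long cost independently with probability $6\epsilon$. For each string of $x$ answers, the sum above now has mean at most $1-2\epsilon$. Its original terms total at most $1$, and each is at most $V(w,k)\le2^{-w/2}$. By Hoeffding's inequality, it exceeds $1-\epsilon$ with probability at most $\exp(-2\epsilon^22^{w/2})<2^{-x-1}$. By Markov's inequality, $\ip p{d'}$ grows by more than $12\epsilon$ with probability at most $\frac12$.

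Some outcome avoids all these events. Lemma~\ref{lem:kraft} then completes the search after each of the $2^x$ strings of answers. The total added cost is at most $13\epsilon$. \qed

\end{document}
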